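# The Exact Worst-Case Rate of the Regularized L-BFGS Method with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized L-BFGS method of Tankaria, Sugimoto and Yamashita does not add $\mu I$ to the quasi-Newton matrix. It adds $\mu s$ to each stored gradient difference $y$ and rebuilds the matrix. We determine what this substitution costs. As long as no pair has been discarded, the worst-case error after $k$ iterations on smooth strongly convex functions is $\exp(-\Theta(\sqrt{k\log k}))$. With unlimited memory, the method can converge sublinearly on a $C^2$ strongly convex function of six variables, whereas the same algorithm with a true shift always converges linearly. With memory $m$, the largest possible regularization parameter has exact order $\sqrt{m/\log m}$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is strongly convex and has a Lipschitz continuous gradient. For such functions, the BFGS method with a Wolfe line search converges at least linearly [12, 1]. Explicit global rates are given in [6, 13].

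Regularization is an alternative to the line search. One solves $(B_k+\mu I)d=-\nabla f(x_k)$ and increases $\mu$ until the step passes a ratio test. Tankaria, Sugimoto and Yamashita [15] avoid this linear system by applying the L-BFGS recursion to the shifted pairs $(s_i,y_i+\mu s_i)$. In the earlier method of Li and Fukushima [9], each pair receives its shift once. In [15], all stored pairs are shifted again whenever $\mu$ changes.

The analysis in [15] proves global convergence, using a bound on $\mu$ that contains the factor $(2m+n)^m$. Kanzow and Steck [7, Remark 4.2] note that shifting the pairs and shifting the matrix agree for the SR1 and PSB updates but differ in general. We know of no result that measures the effect of this difference on the convergence rate.

We show that it changes the type of convergence. For a fixed initial matrix and the parameter rule recommended in [15], we prove the following.

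- With memory $m$, the worst-case relative error after $k\le m$ iterations is $\exp(-\Theta(\sqrt{k\log k}))$. With unlimited memory, relative error $\varepsilon$ therefore takes $\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations.
- The parameter $\mu$ is $O(\sqrt{m/\log m})$ in every dimension, and actual runs attain this order.
- With unlimited memory, there is a single $C^2$ strongly convex function on $\mathbb R^6$ on which convergence is sublinear.

The cause is that each value of $\mu$ has its own sequence of BFGS matrices, and only one of these sequences produces the current step. We make the steps oscillate so that the matrices in use stay well conditioned, while the inverse matrices for a range of *larger* values of $\mu$ grow exponentially. When the method later tries these values, it rejects them and is driven higher still.

Complexity under growing model Hessians is studied in [8, 5], whose examples prescribe the matrices. Here the algorithm generates them. Prescribing a BFGS trajectory and then fitting a function to it is a technique used in [4, 11], and we interpolate by disjoint bumps as in [10]. The instability has the algebraic form of Turing's [16]. We analyze it by averaging near an attracting equilibrium, as in [14].

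Section 2 states the method. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats implementation variants, and Section 6 concludes.

Norms are Euclidean or spectral. A matrix is *stable* if its eigenvalues have negative real parts. We write $x_*$ for the minimizer and $f_*=f(x_*)$.

**Definition 1.1.** For $0<M_1<M_2$, the class $\mathcal F(M_1,M_2)$ consists of the $C^2$ functions, in any dimension, with $M_1I\preceq\nabla^2f\preceq M_2I$ everywhere.

## 2 The regularized L-BFGS method

Put $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The matrix $\hat H_k(\mu)=\hat B_k(\mu)^{-1}$ is built from $(\beta_k+\mu)^{-1}I$, where $\beta_k>0$ is the reciprocal of the scaling parameter in [15]. The last $\min\{k,m\}$ pairs $(s,\hat y)=(s_i,y_i+\mu s_i)$ are applied in chronological order through
$$H_+=\Big(I-\frac{s\hat y^T}{s^T\hat y}\Big)H\Big(I-\frac{\hat ys^T}{s^T\hat y}\Big)+\frac{ss^T}{s^T\hat y},\qquad
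B_+=B-\frac{Bss^TB}{s^TBs}+\frac{\hat y\hat y^T}{s^T\hat y}.\tag{2.1}$$
We allow $m=\infty$. The trial step and its ratio are
$$d_k(\mu)=-\hat H_k(\mu)g_k,\qquad r_k(\mu)=\frac{f(x_k)-f(x_k+d_k(\mu))}{\frac12g_k^T\hat H_k(\mu)g_k}.$$

**Algorithm 2.1** ([15]).

- **Step 0.** Fix $x_0$, $0<\mu_{\min}\le\mu_0$, $0<\gamma_1\le1<\gamma_2$ and $0<\eta_1<\eta_2\le1$. Let $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Let $\mu_k^*$ be the first of $\mu_k,\gamma_2\mu_k,\gamma_2^2\mu_k,\dots$ with $r_k(\mu_k^*)\ge\eta_1$.
- **Step 3.** Let $x_{k+1}=x_k+d_k(\mu_k^*)$. Let $\mu_{k+1}=\max\{\mu_{\min},\gamma_1\mu_k^*\}$ if $r_k(\mu_k^*)\ge\eta_2$, and $\mu_{k+1}=\mu_k^*$ otherwise. Increase $k$ and return to Step 1.

**Assumption 2.1.** We have $\beta_k=\beta$ for all $k$, and $\gamma_2=1/\gamma_1=:\Gamma$.

The values recommended in [15] are $\gamma_1=0.1$ and $\gamma_2=10$. A varying $\beta_k$ is considered in Section 5.

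## 3 Upper bounds

Let $f\in\mathcal F(M_1,M_2)$. The first two lemmas do not need Assumption 2.1.

**Lemma 3.1.** *For $\mu>0$,*
$$\|\hat H_k(\mu)\|\le\frac2\mu\Big(1+\frac{2M_2^2}{\mu^2}\Big)^{\min\{k,m\}}.$$

*Proof.* Consider one update, normalized so that $\|s\|=1$. Write $y=as+w$ with $w\perp s$. Then $a>0$, and $t=w/(a+\mu)$ has norm at most $\delta=M_2/\mu$. Suppose that $\mu\|H\|\le h$ with $h\ge2$. For $z=z_0s+z'$ with $z'\perp s$, Young's inequality gives
$$\mu z^TH_+z\le h\|z'-z_0t\|^2+z_0^2\le h(1+2\delta^2)\|z'\|^2+(h\delta^2+h/2+1)z_0^2\le h(1+2\delta^2)\|z\|^2.$$
The claim follows by induction from $h=2$. ∎

This bounds the regularization parameter.

**Lemma 3.2.** *If $K\ge2$ and $\min\{k,m\}\le K$, then*
$$\mu_k^*\le U_K:=\max\{\mu_0,\ 4\gamma_2M_2\sqrt{K/\log K}\}.$$

*Proof.* Taylor's theorem gives $r_k(\mu)\ge2-M_2\|\hat H_k(\mu)\|$. Suppose that $\mu\ge4M_2\sqrt{K/\log K}$. Then $\mu\ge4M_2K^{1/4}$, and Lemma 3.1 gives $M_2\|\hat H_k(\mu)\|\le2K^{1/8}M_2/\mu\le1$. Hence $\mu$ is accepted. Since $\mu_k^*$ is either $\mu_k$ or $\gamma_2$ times a rejected value, and $\mu_{k+1}\le\mu_k^*$, induction completes the proof. ∎

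Next we apply Powell's trace argument [12] to each value of $\mu$ separately. Let $L=\max\{M_2,\beta\}$ and
$$q_i(\mu)=\frac{\|\hat B_i(\mu)s_i\|^2}{s_i^T\hat B_i(\mu)s_i}.$$

**Lemma 3.3.** *If $\beta_i=\beta$ for all $i$, $k\le m$ and $\mu\ge0$, then $\sum_{i<k}q_i(\mu)\le3k(L+\mu)$.*

*Proof.* Since $y_i$ is an averaged Hessian times $s_i$, we have $\|\hat y_i\|^2/s_i^T\hat y_i\le M_2+\mu$. Taking traces in (2.1) gives
$$\sum_{i<k}q_i(\mu)\le k(M_2+\mu)+\operatorname{tr}\big(\hat B_0(\mu)-\hat B_k(\mu)\big).$$
The last matrix has rank at most $2k$, and its eigenvalues are at most $\beta+\mu$. ∎

We can now bound the error.

**Theorem 3.1.** *Under Assumption 2.1, for $2\le k\le m$,*
$$f(x_k)-f_*\le\exp\Big(-\frac{\eta_1M_1k}{3\Lambda_k}\Big)(f(x_0)-f_*),$$
*where*
$$\Lambda_k=2L\Big(1+\log_\Gamma\frac{U_k}{\mu_{\min}}\Big)+\frac{2\Gamma U_k}{\Gamma-1}=O\big(\sqrt{k/\log k}\big).$$

*Proof.* The values $\mu_i^*$, $i<k$, lie in $[\mu_{\min},U_k]$ and in $\mu_0\Gamma^{\mathbb Z}\cup\mu_{\min}\Gamma^{\mathbb Z}$. Summing Lemma 3.3 over this set gives $\sum_{i<k}q_i(\mu_i^*)\le3k\Lambda_k$. By the Cauchy–Schwarz inequality, $\sum_{i<k}1/q_i(\mu_i^*)\ge k/(3\Lambda_k)$.

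Since $\hat B_i(\mu_i^*)s_i=-g_i$, the ratio test and strong convexity give
$$f(x_i)-f(x_{i+1})\ge\frac{\eta_1\|g_i\|^2}{2q_i(\mu_i^*)}\ge\frac{\eta_1M_1}{q_i(\mu_i^*)}(f(x_i)-f_*).$$
Multiplying the resulting contraction factors proves the claim. ∎

## 4 Lower bounds

We work under Assumption 2.1 and keep all pairs. We first construct the steps and gradients, and then the function.

Multiplying $f,\beta,\mu_0,\mu_{\min}$ by a common factor leaves the iterates unchanged. We may therefore take $\mu_{\min}$ as large as needed, with $\beta/\mu_{\min}$ and $\mu_0/\mu_{\min}$ fixed.

### 4.1 Runs near an axis

In $\mathbb R\times\mathbb R^5$, consider sequences of the form
$$g_k=\xi_k(1,e_k),\qquad s_k=-\alpha_k\xi_k(1,\sigma_k),\qquad \xi_{k+1}=(1-\alpha_k)\xi_k,\qquad \xi_0=1.$$
Then $y_k=-\alpha_k\xi_k(1,\omega_k)$, where $\omega_k=e_{k+1}+(e_k-e_{k+1})/\alpha_k$. Also $y_k+\mu s_k=-\alpha_k\xi_k(1+\mu)(1,v_k)$, where
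$$v_k(\mu)=\sigma_k+\frac{e_k-e_{k+1}}{\alpha_k(1+\mu)}+\frac{e_{k+1}-\sigma_k}{1+\mu}.\tag{4.1}$$
Let $\theta_k=\sigma_{k+1}-\sigma_k$ and $c_k=1+\sigma_k^Tv_k$. The columns of $N_k=\binom{-\sigma_k^T}{I}$ span $s_k^\perp$. Define
$$X_k(\mu)=(1+\mu)N_k^T\hat H_k(\mu)N_k,\qquad P_k(\mu)=X_k(\mu)^{-1}.$$

For $z=(z_0,z')$, the first formula in (2.1) reads
$$(1+\mu)z^T\hat H_{k+1}z=b^TX_kb+\frac{(z_0+\sigma_k^Tz')^2}{c_k},\qquad b=z'-\frac{z_0+\sigma_k^Tz'}{c_k}v_k.\tag{4.2}$$
Taking $z=N_{k+1}z'$ gives
$$X_{k+1}=T_k^TX_kT_k+\theta_k\theta_k^T/c_k,\qquad T_k=I+v_k\theta_k^T/c_k.\tag{4.3}$$
In the second formula of (2.1), the first two terms sum to $(1+\mu)N_kP_kN_k^T$. Hence, with $\kappa_k=1+v_k^T\theta_k/c_k$, the equation $s_{k+1}=d_{k+1}(\mu)$ is equivalent to
$$e_{k+1}=\frac{\kappa_kv_k+P_k\theta_k}{\kappa_k-\sigma_k^TP_k\theta_k},\qquad \alpha_{k+1}(1+\mu)=\frac1{\kappa_k-\sigma_k^TP_k\theta_k}.\tag{4.4}$$

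The next lemma lets us prescribe $\sigma_k$ and $\mu_k^*$ and solve for the gradients.

**Lemma 4.1.** *Let $0<\delta\le\rho$, with $\rho$ sufficiently small. Suppose that $\mu_k^*$ and $\mu_{k+1}^*$ are of order $1/\rho$ and that the data satisfy*
$$\sigma_k,\sigma_{k+1},e_k=O(\delta),\qquad \alpha_k\mu_k^*=1+O(\rho),\qquad P_k(\mu_{k+1}^*)=O(1).$$
*Then (4.4), with $\mu=\mu_{k+1}^*$, has a locally unique solution $e_{k+1}=O(\delta)$. It is smooth in the data, and $\alpha_{k+1}\mu_{k+1}^*=1+O(\rho)$. With $l=\mu_k^*/\mu_{k+1}^*$,*
$$(1+l)e_{k+1}=le_k+\sigma_k+P_k(\mu_{k+1}^*)\theta_k+\mathcal E,\tag{4.5}$$
$$v_k(\mu)=\sigma_k+(\mu_k^*/\mu)(e_k-e_{k+1})+\mathcal E\qquad(\mu\ge\mu_k^*/\Gamma).\tag{4.6}$$
*Here $\mathcal E$ denotes a term of size $O(\rho\delta)$ whose first derivatives in the five data above are $O(\rho)$.*

*Proof.* Treat $e_{k+1}=O(\delta)$ as a further variable. Then (4.6) follows from (4.1). The first right-hand side in (4.4) is $v_k+P_k\theta_k$ plus a smooth function vanishing to third order in $(v_k,\sigma_k,\theta_k)$. The equation thus has the form (4.5). After division by $1+l$, its right-hand side is a contraction in $e_{k+1}$ on a ball of radius $O(\delta)$. The second equation in (4.4) then gives $\alpha_{k+1}$. ∎

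When $P_k=O(1)$, inverting (4.3) and taking determinants give
$$P_{k+1}=P_k-v_k\theta_k^TP_k-P_k\theta_kv_k^T-P_k\theta_k\theta_k^TP_k+O(\delta^4),\tag{4.7}$$
$$\log\det X_{k+1}=\log\det X_k+2\theta_k^Tv_k+\theta_k^TP_k\theta_k+O(\delta^4).\tag{4.8}$$
These estimates require no upper bound on $X_k$.

### 4.2 A periodic oscillation

For a 12-periodic sequence $a_k\in\mathbb R^2$, put
$$u_k=2a_{k+1}-a_k,\qquad \zeta_k=a_{k+1}-a_k,\qquad w_k=u_{k+1}-u_k=2\zeta_{k+1}-\zeta_k.$$
Writing $\langle\cdot\rangle$ for the average over a period, define
$$G=-\langle u_kw_k^T\rangle,\quad Z=\langle\zeta_kw_k^T\rangle,\quad Q=\langle(\zeta_{k+1}-\zeta_k)w_k^T\rangle,\quad\Sigma=\langle w_kw_k^T\rangle=2Q+Z,$$
$$F=G+Z,\qquad W=\Sigma-Q-Q^T=(Z+Z^T)/2.$$
Let $\mathcal L=\{0\}\cup\{\Gamma^{-i}:i\ge-1\}$. A nonzero $\lambda\in\mathcal L$ will be the ratio of the parameter in use to another value of $\mu$.

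**Lemma 4.2.** *There are arbitrarily small $\epsilon>0$ for which one can choose $(a_k)$ and an integer $D\ge2$ as follows. Put $X_*=\operatorname{diag}(\epsilon,\epsilon^3)$ and $A_\lambda=-G-\lambda(Z+X_*^{-1}Q)$.*

1. *$\Sigma\succ0$, $F+F^T\succ0$ and $X_*F+F^TX_*=W$.*
2. *$\operatorname{tr}A_\lambda<0$ and $\det A_\lambda\ne0$ for all $\lambda\in\mathcal L$.*
3. *$\det A_\lambda<0$ for $\lambda=\Gamma^{-i}$ with $D-1\le i\le2D-2$.*
4. *For $0\le\lambda\le\Gamma^{1-2D}$, $A_\lambda$ is stable, and the solution of $XA_\lambda+A_\lambda^TX+\Sigma=0$ satisfies $X\succeq\epsilon I$.*

*Proof.* Let $[z]$ be the real $2\times2$ matrix of multiplication by $z\in\mathbb C$. For a harmonic $a_k=V(\cos k\varphi,\sin k\varphi)^T$, with $z=e^{i\varphi}\ne\pm1$, averaging gives
$$G=\tfrac12|2z-1|^2V[1-\bar z]V^T,\qquad Z=\tfrac12|z-1|^2V[2\bar z-1]V^T,$$
$$Q=\tfrac12|z-1|^2V[(z-1)(2\bar z-1)]V^T,\qquad W=(1-\cos\varphi)(2\cos\varphi-1)VV^T.$$
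For a sum of harmonics with frequencies $\pi/6,\pi/3,\pi/2$, these matrices add.

Start with $\varphi=\pi/3$ and $V=\begin{pmatrix}1&-2\\0&1\end{pmatrix}$. This gives
$$G_0=\tfrac32V[e^{i\pi/3}]V^T,\quad Q_0=\tfrac{\sqrt3}2V[e^{i\pi/6}]V^T,\quad W_0=0,\quad \Sigma_0=F_0+F_0^T=\tfrac32VV^T.$$
The matrix $G_0Q_0^{-1}=\sqrt3\,V[e^{i\pi/6}]V^{-1}$ has determinant $3$ and $(1,1)$ entry $-\bar c$, where $\bar c=\sqrt3-3/2>0$.

The frequencies $\pi/6$ and $\pi/2$ contribute to $W$ with opposite signs. Given a symmetric $S$, add these two harmonics, with $V$ a suitable multiple of the square root of the positive and of the negative part of $S$, respectively, so that $W=S$. The other matrices depend continuously on $S$ and change by $O(\|S\|)$. By Brouwer's theorem, $S\mapsto X_*F(S)+F(S)^TX_*$ has a fixed point of size $O(\epsilon)$. This proves 1.

For small $\epsilon$, the diagonal entries of $G$ and $Q$ are bounded below by positive constants, so $\operatorname{tr}A_\lambda<0$. Put $E=G(Q+X_*Z)^{-1}$, which tends to $G_0Q_0^{-1}$. Since
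$$-X_*A_\lambda=(\lambda I+X_*E)(Q+X_*Z),$$
the sign of $\det A_\lambda$ is that of
$$\det(\lambda I+X_*E)=\lambda^2-(\bar c+o(1))\epsilon\lambda+(3+o(1))\epsilon^4.$$
The roots are $\lambda_+\sim\bar c\epsilon$ and $\lambda_-\sim3\epsilon^3/\bar c$. For $\epsilon=\Gamma^{-t}$ there are therefore constants $c_\pm$ with
$$-\log_\Gamma\lambda_+=t+c_++o(1),\qquad-\log_\Gamma\lambda_-=3t+c_-+o(1).$$
Fix the fractional part of $t$ so that neither $t+c_+$ nor $3t+c_-$ is an integer. Take its integer part large, and of the parity that makes $\lfloor3t+c_-\rfloor$ an even number $2D-2$. Since $D\sim3t/2$, we obtain 2, 3 and the stability in 4.

Finally, $\|A_\lambda\|=O(1)$ for $\lambda\le\lambda_-$. Testing the Lyapunov equation with an eigenvector of $X$ gives $\lambda_{\min}(X)\ge\lambda_{\min}(\Sigma)/(2\|A_\lambda\|)\ge\epsilon$. ∎

Fix such a sequence with $1/\epsilon\ge\max\{4,1+\Gamma\beta/\mu_{\min}\}$.

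For stable $A_\lambda$, let $R_\lambda$ be the inverse of the solution of $XA_\lambda+A_\lambda^TX+\Sigma=0$. By item 1, $A_1$ is stable and $R_1=X_*^{-1}$. Otherwise $A_\lambda$ has eigenvalues $\chi_-<0<\chi_+$ with eigenvectors $p_\pm$, and we put
$$R_\lambda=-2\chi_-\,p_-p_-^T/(p_-^T\Sigma p_-).$$
In both cases $-(A_\lambda+R_\lambda\Sigma)$ is stable. In the first case it equals $R_\lambda A_\lambda^TR_\lambda^{-1}$, and in the second its eigenvalues are $\chi_-$ and $-\chi_+$. The number
$$\chi_\lambda=\operatorname{tr}(2A_\lambda+\Sigma R_\lambda)$$
is $0$ in the first case and $2\chi_+>0$ in the second.

Choose $r_0\in(0,1/2]$ so that $\mathcal R=\{R:r_0I\preceq R\preceq\epsilon^{-1}I\}$ contains $R_\lambda$ for all $\lambda\le\Gamma^{1-2D}$.

Averaging (4.7) will lead to the following system $\dot\phi=\Psi_\lambda(\phi)$. Here $\phi=(R^\circ,Y^\circ,R,Y)$, with $R^\circ,R$ symmetric $2\times2$ and $Y^\circ,Y$ of size $2\times3$:
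$$\begin{aligned}\dot R^\circ&=FR^\circ+R^\circ F^T-R^\circ WR^\circ,&\dot Y^\circ&=(F-R^\circ W)Y^\circ,\\
\dot R&=-AR-RA^T-R\Sigma R,&\dot Y&=-(A+R\Sigma)Y+\lambda RQ^TY^\circ,\end{aligned}\tag{4.9}$$
where $A=-G-\lambda(Z+R^\circ Q)$. Let $\phi_\lambda=(X_*^{-1},0,R_\lambda,0)$ and $\mathcal K=\mathcal R\times\{0\}\times\mathcal R\times\{0\}$.

**Lemma 4.3.** *There are $c,C>0$ with the following property. Let $\lambda\in\mathcal L$ and $0<h\le\varepsilon_1\le\varepsilon_0\le c$. If a sequence starts within $\varepsilon_0$ of $\mathcal K$ and satisfies $\|\phi_{i+1}-\phi_i-h\Psi_\lambda(\phi_i)\|\le h\varepsilon_1$, then*
$$\|\phi_i-\phi_\lambda\|\le C(e^{-cih}+\varepsilon_1),\qquad\|Y_i^\circ\|+\|Y_i\|\le C\varepsilon_0.$$

*Proof.* First consider a solution of (4.9) starting in $\mathcal K$. Then $Y^\circ=Y=0$, and
$$R^\circ(t)^{-1}=X_*+e^{-tF^T}\big(R^\circ(0)^{-1}-X_*\big)e^{-tF}\succeq X_*.$$
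Hence $A(t)\to A_\lambda$ exponentially. The matrix $X=R^{-1}$ solves $\dot X=XA+A^TX+\Sigma$ and stays positive definite. If $A_\lambda$ is stable, this linear equation gives $R(t)\to R_\lambda$.

Otherwise we use Levinson's theorem [3, Ch. 3, Thm. 8.1]. It states that if $A_\lambda$ has distinct real eigenvalues and $A(t)-A_\lambda$ is integrable, then $\dot p=-A(t)p$ has a fundamental matrix $J(t)e^{-tA_\lambda}$ with $J(t)\to I$. For $a,b\in\{+,-\}$, the numbers $x_{ab}=p_a^TJ^TXJp_b$ satisfy
$$\dot x_{ab}=(\chi_a+\chi_b)x_{ab}+p_a^TJ^T\Sigma Jp_b.$$
Thus $x_{++}\to\infty$ and $x_{--}\to-p_-^T\Sigma p_-/(2\chi_-)$. Also $x_{+-}$ converges, because $\operatorname{tr}A_\lambda<0$. Inverting gives $R(t)\to R_\lambda$ again.

The Jacobian at $\phi_\lambda$ is block triangular. Its diagonal blocks have the forms $S\mapsto ES+SE^T$ and $Y\mapsto EY$, where $E$ is $F-X_*^{-1}W=-X_*^{-1}F^TX_*$ or $-(A_\lambda+R_\lambda\Sigma)$. The Jacobian is therefore stable. It and $\phi_\lambda$ are continuous on the compact set $\mathcal L$.

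Consequently, in uniformly equivalent Lyapunov norms, there are balls of a common radius about $\phi_\lambda$ on which the flow contracts exponentially and $\phi\mapsto\phi+h\Psi_\lambda(\phi)$ contracts by $1-ch$. By compactness, the solutions from $\mathcal K$ are uniformly bounded and lie in the ball of half that radius after a common time.

Let $\phi(t)$ start at a point of $\mathcal K$ nearest to the first term of the sequence. Gronwall's inequality up to the common time, and contraction afterwards, give
$$\|\phi_i-\phi(ih)\|\le C(\varepsilon_0e^{-cih}+\varepsilon_1).$$
Both claims follow. ∎

### 4.3 Construction of the run

The run begins on the axis direction. Put $\mu_k^*=\max\{\mu_{\min},\mu_0\Gamma^{-k}\}$ and $\sigma_k=e_k=0$ for $k<k_0$, where $k_0\ge2$ is minimal with $\mu_{k_0-1}^*=\mu_{\min}$. For these indices,
$$\alpha_0=\frac1{\beta+\mu_0},\qquad\alpha_k=\frac1{1+\mu_k^*}\ \ (k\ge1),\qquad P_k(\mu)=\frac{\beta+\mu}{1+\mu}I.$$

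Let $\chi>0$ be the least $\chi_\lambda$ over the values in Lemma 4.2(3). Fix $\iota\in\{0,1\}$ and a small $\bar\delta\in(0,1]$. For $j\ge0$, put
$$\nu_j=\mu_{\min}\Gamma^{jD},\quad\rho_j=\frac1{\nu_j},\quad\delta_j=\frac{\bar\delta\rho_j}{(j+1)^\iota},\quad\tau_j=\frac{140}\chi\log\nu_j,\quad k_{j+1}=k_j+\Big\lceil\frac{\tau_j}{\delta_j^2}\Big\rceil.$$
Until the final counting argument, implied constants are independent of $j,k,\lambda,\bar\delta$ and $\mu_{\min}$. We choose $\mu_{\min}$ last, and in particular so that $\delta_j\ge\rho_j^2$.

*Stage $j$* consists of the indices $k_j\le k<k_{j+1}$. Its *active plane* $\Pi_j\subset\mathbb R^5$ is that of coordinates $1,2$ for even $j$ and $3,4$ for odd $j$. Regard $a_k,u_k,\zeta_k,w_k$ as vectors in $\Pi_j$, and prescribe
$$\mu_k^*=\nu_j,\qquad\sigma_k=\delta_j(u_k+\pi_k).$$
The perturbation $\pi_k$ is zero in stage $0$. In later stages it lies in $\rho_j^3[-1,1]^5$, except that the cube for $\pi_{k_1}$ is centered at $(0,0,0,0,-\rho_1)$. Lemma 4.1 determines $e_k$ and $\alpha_k$.

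During stage $j$, write
$$P_k(\mu)=\begin{pmatrix}R_k&Y_k\\Y_k^T&S_k\end{pmatrix}$$
with respect to $\Pi_j\oplus\Pi_j^\perp$. A superscript $\circ$ refers to $\mu=\nu_j$.

**Lemma 4.4.** *For every choice of perturbations, the construction continues indefinitely. Let $\mu=\nu_j/\lambda$ with $0\ne\lambda\in\mathcal L$, and let $k_j-1\le k<k_{j+1}$. Then:*

1. *$P_k(\mu)=O(1)$, $e_k=O(\delta_j)$ and $\alpha_k\mu_k^*=1+O(\rho_j)$.*
2. *$\|S_k-S_{k_j-1}\|\le\rho_j^{1/2}$.*
3. *At the last two indices of the stage, $\|R_k-R_\lambda\|+\|Y_k\|\le\rho_j^{1/2}$.*
4. *$\log\det X_k(\mu)=\log\det X_{k_j-1}(\mu)+\chi_\lambda\delta_j^2(k-k_j)+O(1)$.*

*Proof.* We use induction on $j$ and write $\rho=\rho_j$, $\delta=\delta_j$.

*Initial values.* Suppose first that $j\ge2$. At the end of stage $j-2$, the rows of $P(\mu)$ belonging to $\Pi_j$ were within $\rho_{j-2}^{1/2}$ of $(R_{\lambda\Gamma^{-2D}},0)$, and $R_{\lambda\Gamma^{-2D}}\in\mathcal R$. For $j\le1$, these rows were in $\mathcal R\times\{0\}$ at index $k_0-1$. Items 2 and 3 for stage $j-1$, if there is one, now show that $(R^\circ,Y^\circ,R,Y)$ is within $O(\rho^{1/2})$ of $\mathcal K$ at index $k_j-1$.

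For $j\ge1$, the same items give
$$S_{k_j-1}=\operatorname{diag}\Big(R_{\lambda\Gamma^{-D}},\frac{\beta+\mu}{1+\mu}\Big)+O(\rho_0^{1/2}).\tag{4.10}$$
Here we used that the fifth coordinate is never active and $\sum_i\rho_i^{1/2}=O(\rho_0^{1/2})$.

*Averaging.* Fix a large constant $\bar K$, and argue up to the first index at which one of the matrices $P_k(\nu_j/\lambda)$ has norm above $\bar K$. By (4.5), $\|e_{k+1}\|\le\frac12\|e_k\|+O(\delta)$. The contribution of earlier stages decays geometrically, so $e_k=O(\delta)$ and Lemma 4.1 continues to apply.

Let $\tilde e_k=\delta(a_k+P_k^\circ\zeta_k)$. By (4.7), $P_k^\circ$ changes by $O(\delta^2)$ per step, so
$$2\tilde e_{k+1}-\tilde e_k=\delta(u_k+P_k^\circ w_k)+O(\delta^3).$$
Comparison with (4.5) gives $e_k-\tilde e_k=O(\delta(\rho+2^{k_j-k}))$. The first $\lceil\log_2\nu_j\rceil$ steps change $P$ and $\log\det X$ by only $O(\rho)$. After them, (4.6) yields
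$$v_k=\delta\big[u_k-\lambda\zeta_k-\lambda P_k^\circ(\zeta_{k+1}-\zeta_k)+O(\rho)\big],\qquad\theta_k=\delta[w_k+O(\rho)].$$
Summing (4.7) over a period gives
$$P_{k+12}=P_k-12\delta^2\big[\mathcal AP_k+P_k\mathcal A^T+P_k\operatorname{diag}(\Sigma,0)P_k+O(\rho)\big],$$
where
$$\mathcal A=\begin{pmatrix}-G-\lambda(Z+R_k^\circ Q)&0\\-\lambda(Y_k^\circ)^TQ&0\end{pmatrix}.$$
The first block rows, for $\nu_j$ and for $\mu$, form an Euler step for (4.9). Lemma 4.3 applies with $h=12\delta^2$, $\varepsilon_1=O(\rho)$ and $\varepsilon_0=O(\rho^{1/2})$.

*Conclusions.* Since $Y^\circ,Y=O(\rho^{1/2})$, the block $S$ changes by $O(\delta^2\rho)$ per period. Its total change is $O(\rho\tau_j)$, which proves 2. Together with (4.10) and Lemma 4.3, this bounds $P_k$ by a constant independent of $\bar K$ once $\mu_{\min}$ is large. Choosing $\bar K$ larger than that constant proves 1.

At the end of the stage, the distance to $\phi_\lambda$ is $O(e^{-c\tau_j}+\rho)$. Only the inequality $\chi\le\chi_\lambda$ is used later, so we may decrease $\chi$ in the definition of $\tau_j$ and assume $\chi\le c$. This proves 3.

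Finally, by (4.8), $\log\det X$ changes over a period by
$$12\delta^2[\operatorname{tr}(2A+\Sigma R_k)+O(\rho)].$$
In the $i$th period the bracket is $\chi_\lambda+O(e^{-cih}+\rho)$. Summing proves 4. ∎

The algorithm must reject the smaller parameters that it tries before reaching $\mu_{k+1}^*$. Their inverse matrices are now large. We use the perturbations to make their trial steps large too.

**Lemma 4.5.** *The perturbations can be chosen so that the following holds. If $k$ belongs to stage $j\ge1$ and $\mu=\nu_j\Gamma^i<\mu_{k+1}^*$ with $i\ge-1$, then $\|d_{k+1}(\mu)\|\ge\xi_{k+1}/\rho_j$.*

*Proof.* Write $\rho=\rho_j$. If $i\le D-2$, the ratio $\nu_{j-1}/\mu$ is one of those in Lemma 4.2(3). If $i=D-1$, then $k$ is the last index of its stage, and $\nu_j/\mu$ is one of those ratios. We always have $\chi_\lambda\ge0$ and $P=O(1)$. Thus Lemma 4.4(4) gives, in both cases,
$$\log\det X_{k-1}(\mu)\ge\chi\tau_{j-1}-O(1).$$
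Since the matrix has order five, $\|X_{k-1}(\mu)\|\ge\rho^{-27}$.

Let $p$ be a unit eigenvector for this eigenvalue. Let $b$ be the vector in (4.2) for $z=(1,e_{k+1})$, and put $\Phi=p^TT_{k-1}b$. By (4.2) and (4.3),
$$(1+\mu)g_{k+1}^T\hat H_{k+1}(\mu)g_{k+1}\ge\xi_{k+1}^2\rho^{-27}\Phi^2.$$
Since $\|Hg\|\ge g^THg/\|g\|$ and $\mu=O(1/\rho)$, it suffices to have $|\Phi|\ge\rho^{12}$.

Choose the perturbations independently and uniformly in their cubes, and condition on those with index below $k$. This fixes $p$ and the matrices
$$P^-=P_{k-1}(\mu_k^*),\qquad P^+=P_{k-1}(\mu_{k+1}^*).$$
Put $\lambda=\mu_k^*/\mu$, $l=\mu_k^*/\mu_{k+1}^*$ and $l'=\mu_{k-1}^*/\mu_k^*$. Note that $\lambda-l\ge(\Gamma-1)\Gamma^{-D}$. Equations (4.5)–(4.7) give
$$b=e_{k+1}-v_k(\mu)+\mathcal E=\frac{\lambda-l}{1+l}(\sigma_k-e_k)+\frac{1+\lambda}{1+l}P^+\theta_k+\mathcal E.$$
Applying (4.5) one step earlier gives $\partial e_k/\partial\sigma_k=P^-/(1+l')+O(\rho)$. The gradient of $\Phi$ with respect to $(\sigma_k,\theta_k)$ is therefore within $O(\rho)$ of the fixed vector
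$$\Big(\frac{\lambda-l}{1+l}\Big(I-\frac{P^-}{1+l'}\Big)p,\ \ \frac{1+\lambda}{1+l}P^+p\Big).\tag{4.11}$$

This vector is bounded away from zero. If $k+1$ is in stage $j$, then $P^+=P^-$, and $p$ is a bounded linear combination of the two components.

Otherwise $l'=1$. By Lemma 4.4 and (4.10), both $P^\pm$ are block diagonal up to $O(\rho_0^{1/2})$. Up to the same error, $P^-$ equals $X_*^{-1}\succeq4I$ on $\Pi_j$, and $P^+\succeq r_0I$ on $\Pi_j^\perp$. The first component of (4.11) then controls the part of $p$ in $\Pi_j$, and the second controls the rest.

It follows that one partial derivative of $\Phi$ with respect to $(\sigma_k,\sigma_{k+1})$ is bounded away from zero on the whole product of cubes. Their sides are at least a constant times $\rho^5$. By Fubini's theorem,
$$\Pr(|\Phi|<\rho^{12})=O(\rho^7).$$
Stage $j$ involves $O(\tau_j\rho_j^{-4})$ pairs $(k,\mu)$. The total failure probability is $O(\sum_j\tau_j\rho_j^3)$, which is less than $1$ for large $\mu_{\min}$. ∎

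Fix such perturbations. Since $\sum_k\alpha_k=\infty$, we have $\xi_k\to0$ and $\sum_{i\ge k}\alpha_i\xi_i=\xi_k$. Define
$$x_k=-\sum_{i\ge k}s_i.$$
Its first coordinate is $\xi_k$. Let $\bar z\ge0$ be the supremum of the last coordinates of the $x_k$.

Lemma 4.5 does not cover the first increase of $\mu$, at iteration $k_1$. The last coordinate serves this purpose.

**Lemma 4.6.** *For $\nu_0\le\mu\le\nu_1/\Gamma$, the last coordinate of $x_{k_1}+d_{k_1}(\mu)$ exceeds $\bar z$.*

*Proof.* For $k<k_1$, the last coordinates of $\sigma_k$ and $e_k$ vanish, by uniqueness in Lemma 4.1. The last row of $X_{k_1-1}(\mu)$ is therefore $(0,0,0,0,(1+\mu)/(\beta+\mu))$.

Let $\bar e$ be the last coordinate of $e_{k_1}$. By (4.1) and the polarized form of (4.2), the last coordinate of $d_{k_1}(\mu)$ is
$$-\xi_{k_1}\bar e\,\frac{1+\nu_0/\mu+O(\rho_0)}{\beta+\mu}.$$
At $\mu=\nu_1$, this is the last coordinate $\bar s$ of $s_{k_1}$, and $\bar s\ge\frac12\xi_{k_1}\delta_1\rho_1^2$. For $\mu\le\nu_1/\Gamma$, it is at least $(1+c)\bar s$, with a constant $c>0$. All later steps together move the last coordinate by at most $\xi_{k_1}\delta_1\rho_1^3<c\bar s$. Earlier steps do not move it. ∎

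### 4.4 The objective function

It remains to realize the data by a strongly convex function.

**Theorem 4.1.** *For any parameters satisfying Assumption 2.1, there are $0<M_1<M_2$ and $c,C>0$, independent of $m$, with the following properties.*

*(a) For every finite $K$ with $2\le K\le m$, there are a $C^\infty$ function $f\in\mathcal F(M_1,M_2)$ on $\mathbb R^6$ and a point $x_0\ne x_*$ such that, for $2\le k\le K$,*
$$\mu_k^*\ge c\sqrt{k/\log k},\qquad f(x_k)-f_*\ge e^{-C\sqrt{k\log k}}(f(x_0)-f_*).$$

*(b) If $m=\infty$, there are $f\in\mathcal F(M_1,M_2)$ on $\mathbb R^6$ and $x_0$ such that*
$$\mu_k^*\to\infty,\qquad\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\to1,\qquad f(x_k)-f_*=e^{-\Theta(k^{1/2}\log^{3/2}k)}.$$

*Proof.* Count the indices $k<k_0$ with stage $0$. In stage $j$ we have $\|g_k-x_k\|=O(\delta_j\xi_k)$, while $\xi_k-\xi_{k+1}$ is of order $\rho_j\xi_k$. For a small constant $c'$, the balls about $x_k$ of radii $\ell_k=c'\rho_j\xi_k$ are disjoint and avoid the origin.

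Let $\psi$ be a smooth function supported in the unit ball and equal to $1$ near $0$. Define
$$f_0(x)=\tfrac12\|x\|^2+\sum_k\psi\Big(\frac{x-x_k}{\ell_k}\Big)(g_k-x_k)^T(x-x_k).$$
The $k$th summand has Hessian $O(\delta_j/\rho_j)$. Choose $\bar\delta$ so that its norm is at most $1/2$.

For (a), take $\iota=0$ and keep only the terms with $k\le K+1$. For (b), take $\iota=1$ and keep all terms. In case (b), the Hessian of the sum tends to zero at the origin and its gradient is $o(\|x\|)$, so $f_0$ is $C^2$. In both cases $f_0\in\mathcal F(1/2,3/2)$ and $f_0(x)\ge\frac14\|x\|^2$. At the retained indices, $f_0(x_k)=\frac12\|x_k\|^2$ and $\nabla f_0(x_k)=g_k$.

Let $\varphi$ be smooth and convex with bounded second derivative, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put
$$f(x)=f_0(x)+\Omega\,\varphi(x^{(6)}-\bar z).$$
The added term and its gradient vanish at every $x_k$ and at the origin. By Lemma 4.6, we can choose $\Omega$, independently of $K$, so that $f>f(x_0)$ at the $D$ trial points to be rejected at iteration $k_1$.

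We check that Algorithm 2.1 produces this run. By (4.4), $s_k=d_k(\mu_k^*)$. Taylor's theorem for $f_0$ gives
$$r_k(\mu_k^*)\ge2-\frac{3\|s_k\|^2}{-2g_k^Ts_k}=2-O(\alpha_k)\ge1.$$
The step is thus accepted, and the next iteration starts from $\max\{\mu_{\min},\mu_k^*/\Gamma\}$. Every value tried below $\mu_{k+1}^*$ increases $f$ and is rejected. At iteration $k_1$ this follows from the choice of $\Omega$. Later it follows from Lemma 4.5 and $f(x)\ge\frac14\|x\|^2$. For $k\le m$, no pair has been discarded.

It remains to count iterations, and constants may now depend on all our choices. Stage $j$ has length of order $(j+1)^{2\iota}\nu_j^2\log\nu_j$. These lengths grow geometrically with bounded ratios. Hence
$$\mu_k^*=\Theta\big(k^{1/2}(\log k)^{-1/2-\iota}\big),\qquad\log\frac1{\xi_k}=\Theta\Big(\sum_{i<k}\frac1{\mu_i^*}\Big)=\Theta\big(k^{1/2}(\log k)^{1/2+\iota}\big).$$
We have $x_*=0$, $f(x_k)=\frac12\|x_k\|^2$ and $\|x_k\|=\xi_k(1+O(\delta_j^2))$. Undoing the initial scaling proves both parts. ∎

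Theorems 3.1 and 4.1 give the exact worst-case order $\exp(-\Theta(\sqrt{k\log k}))$ on this class, and on every larger class $\mathcal F(M_1',M_2')$. Taking $K=m$ in Lemma 3.2 and Theorem 4.1 gives the exact order $\sqrt{m/\log m}$ for the largest parameter.

## 5 Implementation issues

The experiments in [15] use a nonmonotone ratio and a scaled initial matrix. Neither removes the lower bound. Shifting the matrix itself does.

### 5.1 Nonmonotone ratio

In this variant, $f(x_k)$ in the numerator of $r_k$ is replaced by the largest of at most $M+1$ recent values, with $M$ fixed. This can only increase the ratio, so Lemma 3.2 still holds, and our accepted steps still have ratio at least $1$.

For large $\mu_{\min}$, the recent values in our run are at most $\xi_k^2$. The trial points of Lemma 4.5 have much larger values, and those of Lemma 4.6 have values above $f(x_0)$. All are still rejected. Hence Theorem 4.1 holds for this variant.

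### 5.2 Scaled initial matrix

Let $\beta_{k+1}=\|y_k\|^2/s_k^Ty_k$. Lemma 3.2 already covers this rule, and Theorem 4.1 extends to it as follows.

Define $X_k$ and $P_k$ using $\beta=1$. Since the inverse update is affine, the matrix obtained from another value of $\beta$ is
$$X_k+tX_k',\qquad t=\frac{1-\beta}{\beta+\mu},\qquad0\preceq X_k'\preceq X_k.$$
Its inverse is $P_k^{1/2}(I+tP_k^{1/2}X_k'P_k^{1/2})^{-1}P_k^{1/2}$. For small $t$, this is $P_k+O(t)$ and has a bounded derivative in $t$. For fixed $t$, the recursion (4.3) still holds.

In our run,
$$\beta_{k+1}=\frac{1+\|\omega_k\|^2}{1+\sigma_k^T\omega_k}.$$
This is bounded, and its derivatives in the data and in $e_{k+1}$ are $O(1/\rho)$. Thus $t=O(\rho)$, with bounded derivatives. The resulting change of $P_k\theta_k$ in (4.4) is a term of type $\mathcal E$, so Lemmas 4.1 and 4.4 are unchanged.

The quadratic form in Lemma 4.5 changes by a factor $1+O(\rho)$. Lemma 4.6 holds with $\beta_{k_1}$ in place of $\beta$. The proof of Theorem 4.1 then applies as written.

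### 5.3 Shifting the matrix

Replace $\hat B_k(\mu)$ in Algorithm 2.1 by $\hat B_k(0)+\mu I$, as in [7], and keep $\beta_k=\beta$. Every $\mu\ge M_2$ is then accepted, so $\mu_k^*\le U:=\max\{\mu_0,\gamma_2M_2\}$. The Cauchy–Schwarz inequality gives
$$\frac{\|(B+\mu I)s\|^2}{s^T(B+\mu I)s}\le\frac{\|Bs\|^2}{s^TBs}+\mu.$$
Lemma 3.3 with $\mu=0$ and the proof of Theorem 3.1 now yield
$$f(x_k)-f_*\le\exp\Big(-\frac{\eta_1M_1k}{3L+U}\Big)(f(x_0)-f_*)\qquad(k\le m\le\infty).$$
The loss of linear convergence is therefore caused by shifting the pairs.

## 6 Conclusion

Shifting the secant pairs in place of the BFGS matrix changes the worst-case rate from linear to $\exp(-\Theta(\sqrt{k\log k}))$, for as long as all pairs are kept. In particular, the method has no linear rate that is uniform in the memory.

The constants in our example are large, and the example does not predict poor behavior for the small memories used in practice. We have not determined the exact rate for $k\gg m$, the lower bound for $\gamma_1\gamma_2\ne1$, or whether Theorem 3.1 extends to a varying initial matrix.
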